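\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\D}{\mathbf{D}}
\newcommand{\DI}{\mathbf{D}_{-i}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SC}{\mathit{SC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Strategyproof Route Guidance over Time:\\ A Constant Ratio from a Small Reserve\\ on High-Capacity Roads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategyproof Route Guidance over Time}
\institute{}
\maketitle

\begin{abstract}
We study moneyless traffic assignment over time in a directed network $(V,E)$ with capacities. There are $n$ drivers, all present at the start. Each bears her travel distance plus a common positive multiple of her arrival time, and may both misreport her destination and leave her assigned route. We give a universally strategyproof mechanism whose expected social cost is $O(1/\eps)$ times the optimum, provided that capacities are $\Omega(\eps^{-1}\log^2(n|V|))$ and that a deviating driver can be kept off roads filled to a $1-\eps$ fraction of capacity. It needs no extra capacity and no assumption on the topology. Among Pareto optimal, universally strategyproof mechanisms, we show that the best ratio is exactly $(n+1)/2$; the lower bound uses edges of unit capacity and of zero transit time. Finally, we obtain Pareto optimal strategyproof mechanisms that police only completely full roads, with ratio $4$ when drivers share an origin and only time counts, and with ratio arbitrarily close to $4$ on every network when drivers are infinitesimal.
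\end{abstract}

\section{Introduction}

A navigation service that knows where every car is going can schedule the whole traffic of a city. It has little power over the drivers, however. A driver can name a false destination to obtain a place on a scarce road, and can then finish her real trip on whichever roads have room. Payments can remove the incentive to do so, but they are often unavailable. It is therefore natural to ask how much efficiency must be lost if drivers are to tell the truth and follow their routes without them.

Serafino, Ventre, Tran-Thanh, Zhang, An and Jennings~\cite{source} formalized this question as the \emph{traffic assignment problem} (TAP). They bound the approximation ratio of Serial Dictatorship (SD) by $2^n-1$, and that of Random Serial Dictatorship (RSD) by $n$. Both bounds assume that a blocked driver always has a particular detour of large capacity (the DoCP assumption). Their lower bounds for arbitrary mechanisms are $3$ in the deterministic case and $11/10$ in the universally strategyproof case. This leaves open whether any such mechanism has a guarantee that does not deteriorate with the number of drivers.

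TAP is defined in~\cite{source} through flows over time, but it is analyzed on static networks. We keep time in the model and give it a positive cost, which may be arbitrarily small. Time turns out to help the designer. A blocked driver can always leave later, so she suffers a long delay only if many copies of her route, one for each departure time, are all unavailable. We put artificial prices on roads at each time and give all drivers the same budget of tokens. A long delay then requires high prices at many times. Those prices must have been bid up by other drivers, whose budgets are limited.

Tokens cannot stop a driver from taking a road that has room. Our main mechanism therefore keeps a \emph{reserve}: the last $\eps$ fraction of a road's capacity is open only to drivers assigned to it, and only this fraction has a price.

Our results are presented as follows. After reviewing earlier work (Section~\ref{sec:related}), we give the model and the inequality that relates delays to prices (Section~\ref{sec:model}). Section~\ref{sec:det} concerns \emph{deterministic} mechanisms. No strategyproof and Pareto optimal mechanism has a ratio below $(n+1)/2$ (Theorem~\ref{thm:lower}; the instance has unit capacities and zero transit times on some edges). SD with suitable tie-breaking is $n$-approximate without DoCP (Theorem~\ref{thm:lsd}), and is $4$-approximate if the drivers share an origin and only time counts (Theorem~\ref{thm:origin}). With a reserve and capacities $\Omega(\eps^{-1}\log|V|)$, tokens give ratio $O(\eps^{-1}\log|V|)$ on every network (Theorem~\ref{thm:dettoken}).

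Section~\ref{sec:rand} concerns \emph{randomized} mechanisms. The best ratio of a universally strategyproof and Pareto optimal mechanism is exactly $(n+1)/2$ (Theorem~\ref{thm:exact}). Our main result is Theorem~\ref{thm:main}: with a reserve and capacities $\Omega(\eps^{-1}\log^2(n|V|))$, a universally strategyproof mechanism is $O(1/\eps)$-approximate on every network. Section~\ref{sec:large} shows that for infinitesimal drivers neither the reserve nor large capacities are needed, and that Pareto optimality is then compatible with a ratio arbitrarily close to $4$ (Theorem~\ref{thm:large}).

\noindent The proofs of Theorem~\ref{thm:lower} and Lemma~\ref{lem:exist} are in the Appendix.

\section{Related Work}\label{sec:related}

TAP belongs to approximate mechanism design without money~\cite{PT}, and its treatment of deviations follows Nissim et al.~\cite{NST}. Apart from~\cite{source}, the closest results are those of Caragiannis et al.~\cite{CFFHT} on assigning agents to facilities in a metric space. There SD has ratio $2^n-1$, which drops to $g/(g-2)$ when capacities are multiplied by $g\ge3$. Our bounds concern networks over time, and do not apply to these static problems. Dictatorship characterizations for objects and bundles~\cite{BDE,Papai} assume non-bossiness. Our lower bound instead builds a voting problem into the network and uses the Gibbard--Satterthwaite theorem~\cite{Gibbard,Satt}.

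Routing over time with priority rules has mostly been studied through its equilibria~\cite{HMRT,HPSTV}, with destinations known. Friedrich et al.~\cite{Friedrich} give strategyproof mechanisms for multi-agent path finding, using payments and assuming that destinations are not misreported. Rogers et al.~\cite{RRUW} use tolls to obtain approximately truthful mediators for large routing games. We know of no earlier sublinear guarantee for moneyless strategyproof routing over time in general networks.

Several of our tools have a history. Markets with equal artificial budgets are classical~\cite{Varian}, and Budish~\cite{Budish} perturbs the budgets to handle indivisibilities. Devanur et al.~\cite{DGMVY} study existence, computation and fairness in such markets for scheduling and flows. Im, Kulkarni and Munagala~\cite{IKM} showed that recomputing a market equilibrium at each moment approximates total completion time within a constant in scheduling under packing constraints. Lemma~\ref{lem:price} is in the same spirit, and comparing with a slowed-down optimum is common in dual fitting~\cite{AGK}. Exponentially growing prices come from online routing and auctions~\cite{AAP,BGN}, and their use with a target rate of sale comes from random-order packing~\cite{AD,GM}.

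\section{Model and Preliminary Definitions}\label{sec:model}

The network is a directed graph $G=(V,E)$ with $\nu=|V|\ge2$ nodes. Edge $e$ has an integer capacity $c(e)\ge1$, a weight (distance) $w(e)\ge0$ and an integer transit time $\tau(e)\ge0$. We do not assume symmetry. Time steps are $1,2,\ldots$, with no deadline. A \emph{slot} $\sigma=(e,t)$ is the right to enter $e$ at time $t$, and has $c(e)$ seats.

A \emph{route} $P$ is a sequence of slots $(e_1,t_1),\ldots,(e_h,t_h)$ whose edges form a simple path and whose times satisfy $t_{j+1}\ge t_j+\tau(e_j)$. Thus cars may wait at nodes, and a route has fewer than $\nu$ slots. Its arrival time is $T(P)=t_h+\tau(e_h)$, and its cost is
\[
\cost(P)=w(P)+\lambda T(P),
\]
where $w(P)$ is the total weight of its edges and $\lambda>0$ is common to all agents. The empty route costs $0$. This is the time-expanded network~\cite{FF} of~\cite{source}, with a charge of $\lambda$ per time step. (For $\lambda=0$ and no deadline the problem is trivial, as everybody can wait for her shortest path.) None of our bounds depends on $\lambda$.

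Agent $i\in\{1,\ldots,n\}$ has a public origin $O_i$ and a private destination $D_i$, which may be any node reachable from $O_i$. An \emph{assignment} $S$ gives each agent a route $S_i$ to her reported destination. It is \emph{feasible} if no slot $(e,t)$ is used by more than $c(e)$ agents. Its social cost is $\SC(S)=\sum_i\cost(S_i)$, and $\OPT$ is the least social cost of a feasible assignment. A feasible assignment is \emph{Pareto optimal} if no other one gives some agent a cheaper route and no agent a costlier one. A \emph{mechanism} $M$ maps each vector $\D$ of reports to a feasible assignment. It is $\alpha$-approximate if its (expected) social cost is at most $\alpha\cdot\OPT$ for every $\D$.

Fix $\eps\in[0,1/2]$ and let $r(e)=\lfloor\eps c(e)\rfloor$. A \emph{reaction} of agent $i$ to $S$ is a route from $O_i$ to her true destination in which every slot $(e,t)$ either belongs to $S_i$ or is used by fewer than $c(e)-r(e)$ other agents. A deterministic mechanism is \emph{strategyproof (SP) with reserve $\eps$} if, for all $i$, $\D$ and $D_i'$,
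\[
\cost(M_i(\D))\le\cost(Q)\quad\text{for every reaction $Q$ of $i$ to $M(D_i',\DI)$.}
\]
The case $D_i'=D_i$ says that a truthful agent is willing to follow her route. For $\eps=0$ the reactions are those of~\cite{source}, and we say \emph{without reserve}; this implies SP with every reserve. A randomized mechanism is \emph{universally} SP if it is a distribution over deterministic SP mechanisms. It is Pareto optimal if all its outcomes are. The third requirement of~\cite{source}, non-bossiness, holds automatically, since an agent's route determines her report.

We now give the tools for the upper bounds. \emph{Prices} are numbers $y_\sigma\ge0$ on the slots, and $y(P)=\sum_{\sigma\in P}y_\sigma$. They never enter an agent's cost. Fix an optimal assignment $S^*$ and an integer $K\ge1$. For $\sigma=(e,t)$ let
\[
A_\sigma=\{i: S_i^*\text{ contains a slot $(e,u)$ with }Ku\le t\}.
\]
Feasibility of $S^*$ gives
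\begin{equation}\label{eq:A}
|A_\sigma|\le c(e)\lfloor t/K\rfloor .
\end{equation}

\begin{lemma}\label{lem:price}
If every route from $O_i$ to $D_i$ of cost less than $C$ has price at least $1$, then
\[
C\le K\cost(S^*_i)+\lambda\sum_{\sigma:\,i\in A_\sigma}y_\sigma .
\]
\end{lemma}
\begin{proof}
For $s=0,1,\ldots$ obtain $Q_s$ from $S_i^*$ by replacing each slot $(e,u)$ with $(e,Ku+s)$. This is a route of cost at most $K\cost(S_i^*)+\lambda s$. The routes $Q_s$ have no slots in common, and $i\in A_\sigma$ for each of their slots $\sigma$. At least $(C-K\cost(S_i^*))/\lambda$ of them cost less than $C$, and each of those has price at least $1$. \qed
\end{proof}

Numbers $z_\sigma\ge0$ are \emph{$\beta$-covered} by $S$ if agents can be charged non-negative amounts on the slots of their own routes so that each slot $\sigma$ collects at least $z_\sigma$ and each agent is charged at most $\beta$ in total. Every slot $(e,t)$ of $S_i$ satisfies $\lambda t\le\cost(S_i)$, so in that case
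\begin{equation}\label{eq:cover}
\lambda\sum_{\sigma=(e,t)}t\,z_\sigma\le\beta\,\SC(S).
\end{equation}

\begin{corollary}\label{cor:price}
Suppose that, for each $i$, every route from $O_i$ to $D_i$ that is cheaper than $S_i$ has price at least $1$. If the numbers $c(e)y_{(e,t)}$ are $\beta$-covered by $S$, where $\beta>0$, then
\[
\SC(S)\le K\cdot\OPT+\frac{\beta}{K}\,\SC(S)\qquad\text{for every integer }K\ge1.
\]
In particular, $\SC(S)\le2\lceil2\beta\rceil\OPT$.
\end{corollary}
\begin{proof}
Sum Lemma~\ref{lem:price} over the agents with $C=\cost(S_i)$, and apply \eqref{eq:A} and \eqref{eq:cover}. For the last claim take $K=\lceil2\beta\rceil$. \qed
\end{proof}

Let $\ell_i$ be the cost of the cheapest route of agent $i$ in the empty network. Then $\sum_i\ell_i\le\OPT$.

\begin{lemma}\label{lem:serial}
Let $\pi$ be an ordering of the agents. Suppose that each agent's route in $S$ costs no more than any of her routes that starts after all her predecessors have arrived. Then $\cost(S_{\pi(k)})\le\sum_{j\le k}\ell_{\pi(j)}$ for all $k$.
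\end{lemma}
\begin{proof}
Let $H$ be the latest arrival time among the predecessors of $\pi(k)$, or $0$ if $k=1$. Delaying her cheapest route by $H$ steps shows that $\cost(S_{\pi(k)})\le\ell_{\pi(k)}+\lambda H$. For $k>1$, the term $\lambda H$ is at most the cost of some predecessor, and the claim follows by induction. \qed
\end{proof}

\section{Deterministic Mechanisms}\label{sec:det}

We begin with an example showing that neither time nor large capacities make plain SD efficient. It is also the core of our lower bound.

\begin{example}\label{ex:ring}
Let $\lambda=1$, $g\ge2$ and $\delta>0$, and take indices modulo $g$. The \emph{ring} consists of \emph{bottlenecks} $(u_i,v_i)$ of capacity $c$ and edges $(v_i,u_{i+1})$. Add the edges $(O_i,u_i)$, $(v_{i-1},Z_i)$ and $(v_i,Z_i)$. Each edge $(v_i,Z_i)$ has weight $\delta$. All other weights and all transit times are $0$, and all edges except the bottlenecks have capacity $2n$. For each $i$, there are $c$ agents travelling from $O_i$ to $Z_i$, so $n=gc$.

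An agent has two paths. The \emph{short} one uses one bottleneck and has weight $\delta$. The \emph{long} one uses all $g$ bottlenecks and has weight $0$. In any order, each agent takes the long path at the earliest free time, so $c$ agents arrive per step and the average cost is $(g+1)/2$. Short paths let everybody arrive at time $1$, at cost $1+\delta$.
\end{example}

For $c=1$, we can attach further destinations to the ring so that every SP and Pareto optimal mechanism must behave in this way.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $\delta>0$ there are a network, origins and a vector $\D$ such that every deterministic Pareto optimal mechanism $M$ that is SP, with any reserve, satisfies
\[
\SC(M(\D))\ge\frac{n+1}{2(1+\delta)}\,\OPT>0 .
\]
The network has one-way edges, some of unit capacity and zero transit time.
\end{theorem}

A linear ratio is attained by SD once ties are broken in favour of later agents, as is standard for preferences with indifferences~\cite{Svensson,BDE}.

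\begin{definition}
Given an ordering of the agents, \emph{Lexicographic Serial Dictatorship (LSD)} returns a feasible assignment whose vector of costs, listed in that order, is lexicographically smallest.
\end{definition}

\begin{theorem}\label{thm:lsd}
LSD is Pareto optimal, SP without reserve, and $n$-approximate.
\end{theorem}
\begin{proof}
Pareto optimality is immediate. Any feasible routes for the first $k-1$ agents can be extended to all agents, by sending the rest one at a time after the network has emptied. Hence the first $k-1$ costs under LSD do not depend on the report of the $k$th agent. Let this agent make any report, and replace her assigned route with a reaction $Q$. The result is feasible for her true destination and has the same first $k-1$ costs. So her truthful cost is at most $\cost(Q)$.

The same extension argument shows that LSD satisfies the hypothesis of Lemma~\ref{lem:serial}. Each agent's cost is therefore at most $\OPT$. \qed
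\end{proof}

We do not claim that LSD is efficiently computable in general. In the next case it is, and its ratio is constant. Here and below, \emph{efficient} means polynomial in the input size and $\sum_e\tau(e)$, as is usual for time-expanded networks.

\begin{theorem}\label{thm:origin}
If all agents have the same origin and $w\equiv0$, then every Pareto optimal assignment has social cost at most $4\,\OPT$. In this case LSD is $4$-approximate and efficient.
\end{theorem}
\begin{proof}
Let $O$ be the origin, and ignore agents whose destination is $O$. Let $S$ be Pareto optimal, with arrival times $T_i$. The time-expanded network has nodes $(v,t)$ for $1\le t\le\max_iT_i$. It has an arc of capacity $c(e)$ from $(u,t)$ to $(v,t+\tau(e))$ for each edge $e=(u,v)$, and waiting arcs of infinite capacity from $(v,t)$ to $(v,t+1)$. View $S$ as a flow from $(O,1)$ that delivers one unit to each $(D_i,T_i)$. Let $X$ be the set of nodes reachable from $(O,1)$ in its residual network, in which arcs carrying flow may also be traversed backwards.

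We claim that $(D_i,t)\notin X$ for $t<T_i$. Otherwise, augment the flow by one unit ending at $(D_i,t)$, decompose it into paths and cycles, and discard the cycles and one path ending at $(D_i,T_i)$. Replace any loop in $G$ by waiting. This gives a feasible assignment in which $i$ arrives earlier and nobody arrives later, a contradiction.

No waiting arc leaves $X$. Give price $1$ to the slots that leave $X$, and price $0$ to all others. By the claim, every route of $i$ cheaper than $S_i$ has price at least $1$. All priced slots are full. No flow enters $X$, so each assigned route has at most one priced slot. Charging each agent the prices on her route shows that Corollary~\ref{cor:price} applies with $\beta=1$.

To compute LSD, find for each agent in turn the earliest arrival time compatible with those already fixed. Each test is a maximum flow computation, and Lemma~\ref{lem:serial} bounds the times to be tested by $n(1+\sum_e\tau(e))$. \qed
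\end{proof}

We return to arbitrary origins and weights, and give up Pareto optimality. Let $\eps>0$. As agents are served one by one, call a slot $(e,t)$ \emph{busy} once $c(e)-r(e)$ agents have been assigned to it. Its remaining $r(e)$ seats are its \emph{reserve seats}.

\begin{definition}
A \emph{Token Serial Dictatorship} serves the agents in an order that does not depend on their reports. Before the $k$th agent it sets prices $y^k$, which depend only on the routes already assigned and are zero on slots that are not busy. A route $P$ is \emph{affordable} if $\sum_{\sigma\in P}\lfloor\nu y^k_\sigma\rfloor<\nu$. The agent receives an affordable route of minimum cost to her reported destination.
\end{definition}

In other words, every agent has $\nu-1$ tokens. An affordable route exists because late slots are empty. The definition gives two facts:
\begin{itemize}
\item[(a)] a route that is not affordable has price at least $1$;
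\item[(b)] an affordable route has price less than $2$, and each of its slots has price less than $1$.
\end{itemize}
We write $\Pi_\sigma$ for the sum of the prices at which seats of $\sigma$ are taken during the whole run.

\begin{lemma}\label{lem:sp}
A Token Serial Dictatorship whose output is always feasible is SP with reserve $\eps$. It gives each agent a cost of at most $\OPT$. It is efficient if the numbers $\lfloor\nu y_\sigma^k\rfloor$ can be computed efficiently.
\end{lemma}
\begin{proof}
The prices $y^k$ do not depend on the report of the $k$th agent. Let her make any report, receive $P$, and choose a reaction $Q$. A slot in $Q\setminus P$ has fewer than $c(e)-r(e)$ users at the end, so it was not busy at her turn and had price $0$. As $P$ was affordable, so was $Q$. Reporting the truth would have given her the cheapest affordable route to her destination.

Let $H$ be the latest arrival time of her predecessors. Slots after time $H$ have price $0$, so Lemma~\ref{lem:serial} gives the second claim. For the same reason her best route does not wait after time $H+1$, and arrives by time $H+1+\sum_e\tau(e)$. It can be found by a shortest path computation on triples (node, time, tokens spent), after which loops are replaced by waiting. \qed
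\end{proof}

The simplest prices rise exponentially as the reserve is used. They do not depend on $n$, so requests can be answered as they arrive.

\begin{theorem}\label{thm:dettoken}
Let $0<\eps\le1/2$, and suppose that $\lfloor\eps c(e)\rfloor\ge\log_2\nu$ for every edge. Give a busy slot $(e,t)$ the price $\nu^{s/r(e)-1}$ when $s$ of its reserve seats have been taken. For every ordering, the resulting Token Serial Dictatorship is feasible, efficient, SP with reserve $\eps$, and $(21\eps^{-1}\log_2\nu)$-approximate.
\end{theorem}
\begin{proof}
A full slot has price $1$, so feasibility follows from (b). By Lemma~\ref{lem:sp}, only the ratio remains. Let $y$ be the final prices. Prices never fall, so by (a) each route that an agent strictly prefers to her own has final price at least $1$.

Consider a busy slot $\sigma$, and write $c$ and $r$ for the parameters of its edge. Each sale multiplies the price by $\nu^{1/r}\le1+(\log_2\nu)/r$, where we use $2^x\le1+x$ on $[0,1]$. Adding up the increments and using $r\ge\eps c/2$, we get
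\[
c\,y_\sigma\le\frac c\nu+\frac{c\log_2\nu}{r}\,\Pi_\sigma\le\frac c\nu+\frac{2\log_2\nu}{\eps}\,\Pi_\sigma .
\]
The slot has at least $c/2$ users. Charge each of them $2/\nu$, plus $2\eps^{-1}\log_2\nu$ times the price she faced on it. By (b), each agent is charged at most $\beta=2+4\eps^{-1}\log_2\nu$ in total. Corollary~\ref{cor:price} gives a ratio of at most $4\beta+2\le21\eps^{-1}\log_2\nu$. \qed
\end{proof}

\section{Randomized Mechanisms}\label{sec:rand}

Under Pareto optimality, randomization gains at most a factor of two, and the best ratio can be determined exactly.

\begin{theorem}\label{thm:exact}
LSD with a uniformly random ordering is $(n+1)/2$-approximate. No Pareto optimal and universally SP mechanism, with any reserve, has a smaller ratio on all networks.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:serial}, the social cost of LSD is at most $\sum_k(n-k+1)\ell_{\pi(k)}$. Its expectation is $\frac{n+1}2\sum_i\ell_i\le\frac{n+1}2\OPT$. The instance of Theorem~\ref{thm:lower} is the same for all deterministic mechanisms, so its bound also holds for any distribution over them. Now let $\delta$ tend to $0$. \qed
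\end{proof}

With tokens, a random ordering removes the logarithm from Theorem~\ref{thm:dettoken}. That logarithm arises because most reserve seats are sold well below the final price. We now let the price fall when a slot is not selling, so that sales track a fixed target rate. The \emph{average} price is then proportional to the revenue per reserve seat, and an agent in a random position essentially faces the average price.

\begin{definition}
Let $\Lambda=3+\lceil\ln(n^2\nu)\rceil$ and $\rho(e)=r(e)/(4n)$. \emph{Random Token Serial Dictatorship (RTSD)} is the Token Serial Dictatorship with a uniformly random ordering and the following prices. When a slot $(e,t)$ becomes busy, its price is set to $1/(\Lambda\nu)$. After each later agent, the price is multiplied by
\[
1+\frac{x-\rho(e)}{\Lambda},
\]
where $x=1$ if that agent was assigned the slot and $x=0$ otherwise.
\end{definition}

\begin{theorem}\label{thm:main}
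Let $0<\eps\le1/2$, and suppose that $\lfloor\eps c(e)\rfloor\ge3\Lambda\ln(\Lambda\nu)$ for every edge. Then RTSD is always feasible, efficient, and universally SP with reserve $\eps$. Its expected social cost is at most $(182/\eps)\,\OPT$.
\end{theorem}

Capacities of order $\eps^{-1}\log^2(n\nu)$ satisfy the hypothesis. We have not optimized the constant.

\begin{proof}
\emph{Feasibility.} Fix any ordering and a slot $\sigma$ that becomes busy. Write $c,r,\rho$ for the parameters of its edge, and let $\eta=1/\Lambda\le1/3$. Since $r\le c-r\le n$, we have $\rho\le1/4$, so the price stays positive. From $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $(x-\rho)^2\le x+\rho$, we get
\[
\ln\bigl(1+\eta(x-\rho)\bigr)\ge\eta(1-\eta)x-\eta(1+\eta)\rho .
\]
Suppose that an agent takes a seat of $\sigma$ while it is busy, after $s$ other agents have done so. By (b) its price is below $1$, so
\[
0>-\ln(\Lambda\nu)+\eta(1-\eta)s-\eta(1+\eta)\rho n .
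\]
This gives $s<\frac32\Lambda\ln(\Lambda\nu)+\frac r2\le r$. Hence at most $r$ such seats are taken, and the output is feasible. By Lemma~\ref{lem:sp}, only the ratio remains.

\smallskip\noindent\emph{Prices and revenue.} Let $z_\sigma=\Pi_\sigma+1/\nu$ if $\sigma$ becomes busy, and $z_\sigma=0$ otherwise. Charge each agent, on every slot of her route, the price she faced plus $1/\nu$. By (b), this shows that $z$ is $3$-covered by the output $S$.

Once $\sigma$ is busy, its price starts at $\eta/\nu$ and obeys $y^{k+1}_\sigma-y^k_\sigma=\eta\,y^k_\sigma(x_k-\rho)$, where $x_k$ indicates whether the $k$th agent takes $\sigma$. Summing up to any position gives the first bound below. Summing to the end and using $y_\sigma^{n+1}\ge0$ gives the second:
\begin{equation}\label{eq:prices}
\max_k y^k_\sigma\le\frac{z_\sigma}{\Lambda},\qquad\qquad\sum_{k=1}^n y^k_\sigma\le\frac{z_\sigma}{\rho}=\frac{4n\,z_\sigma}{r}.
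\end{equation}
Both bounds are trivial for slots that never become busy.

\smallskip\noindent\emph{The remaining agents.} Define the sets $A_\sigma$ with $K=\lceil90/\eps\rceil$. They do not depend on the random ordering $\pi$. Let $U_k=\{\pi(k),\ldots,\pi(n)\}$ and $m_k=n-k+1$. Let $B_k$ be the event that
\[
|A_\sigma\cap U_k|\le\frac{2|A_\sigma|m_k}{n}+\Lambda\qquad\text{for all slots }\sigma .
\]
Both $B_k$ and $y^k$ are determined by $\pi(1),\ldots,\pi(k-1)$.

For fixed $\sigma$, the variable $X=|A_\sigma\cap U_k|$ is hypergeometric with mean $\mu=|A_\sigma|m_k/n$. Its exponential moment is at most that of the corresponding binomial variable~\cite[Theorem~4]{Hoeffding}, so $\E[\exp X]\le\exp(2\mu)$. Markov's inequality gives $\Pr[X>2\mu+\Lambda]\le\exp(-\Lambda)$. A non-empty set $A_{(e,t)}$ is determined by the last slot $(e,u)$ used in $S^*$ with $Ku\le t$, so there are at most $n\nu$ different such sets. Therefore
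\begin{equation}\label{eq:bad}
\Pr[\text{not }B_k]\le n\nu\exp(-\Lambda)\le1/n .
\end{equation}

\smallskip\noindent\emph{The contribution of one slot.} For $\sigma=(e,t)$ define
\[
Y_\sigma=\sum_{k=1}^n y^k_\sigma\cdot\mathbf 1[\,B_k\text{ and }\pi(k)\in A_\sigma\,].
\]
We claim that
\begin{equation}\label{eq:Y}
\E[Y_\sigma]\le\frac{15}{\eps}\cdot\frac tK\,\E[z_\sigma].
\end{equation}
We may assume $A_\sigma\neq\emptyset$, and hence $t\ge K$. Call position $k$ \emph{early} if $m_k|A_\sigma|>\Lambda n$, and \emph{late} otherwise.

Let $k$ be early, and condition on any choice of $\pi(1),\ldots,\pi(k-1)$ for which $B_k$ holds. Then $\pi(k)$ is uniform in $U_k$, so it lies in $A_\sigma$ with probability at most $2|A_\sigma|/n+\Lambda/m_k\le3|A_\sigma|/n$. By \eqref{eq:A} and \eqref{eq:prices}, the early positions contribute at most
\[
\frac{3|A_\sigma|}{n}\,\E\Bigl[\sum_ky^k_\sigma\Bigr]\le\frac{12c}{r}\cdot\frac tK\,\E[z_\sigma]\le\frac{13}{\eps}\cdot\frac tK\,\E[z_\sigma]
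\]
to $\E[Y_\sigma]$. The last step uses $\eps c<r+1$ and $r\ge12$.

For the late positions, fix $\pi$ and let $k$ be the first late position at which $B_k$ holds. If there is none, the late positions contribute nothing. Otherwise every late position that contributes is occupied by a member of $A_\sigma\cap U_k$, and this set has at most $3\Lambda$ members. By \eqref{eq:prices}, their total contribution is at most $3z_\sigma\le(2/\eps)(t/K)z_\sigma$. This proves \eqref{eq:Y}.

\smallskip\noindent\emph{Summing up.} If $B_k$ holds, we bound the cost of agent $\pi(k)$ by Lemma~\ref{lem:price} with the prices $y^k$; its hypothesis follows from (a). If $B_k$ fails, we bound her cost by $\OPT$, using Lemma~\ref{lem:sp}. By \eqref{eq:bad}, \eqref{eq:Y} and \eqref{eq:cover} with $\beta=3$,
\begin{align*}
\E[\SC(S)]&\le\OPT+K\cdot\OPT+\lambda\sum_\sigma\E[Y_\sigma]\\
&\le(K+1)\,\OPT+\frac{45}{\eps K}\,\E[\SC(S)].
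\end{align*}
The last coefficient is at most $1/2$. Hence $\E[\SC(S)]\le2(K+1)\OPT\le(182/\eps)\OPT$. \qed
\end{proof}

The reserve can also be added on top of the capacity, as in the resource augmentation framework~\cite{CFFHT} used in the experiments of~\cite{source}. A slot then becomes busy at $c(e)$ users and carries at most $(1+\eps)c(e)$. A deviating agent is refused only on roads that are full with respect to the original capacities. The proofs of Theorems~\ref{thm:dettoken} and~\ref{thm:main} apply unchanged, with $\OPT$ measured in the original network.

\section{Infinitesimal Agents}\label{sec:large}

Traffic is often modelled as a continuum of drivers, none of whom affects the load of a road. In that model prices can clear the market exactly, and the lower bound of Theorem~\ref{thm:lower} disappears.

Let each origin--destination pair $j$ have a finite mass $\mu_j$ of agents. Loads and social cost are now integrals over the agents, and a Pareto improvement must benefit a set of positive mass. A single agent's report changes neither the masses nor the loads. Her reactions may use her own slots and any slot with load below capacity.

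Fix $\delta\in(0,1)$ and give each agent a budget $b$ that is uniform in $[1,1+\delta]$ and independent of her report. Formally, the mass of each pair is spread uniformly over this interval. A \emph{market equilibrium} consists of prices $y$ and a feasible assignment with two properties:
\begin{itemize}
\item[(i)] each agent has a route of minimum cost among her routes with $y(P)\le b$, and of minimum price subject to that;
\item[(ii)] only full slots have positive prices.
\end{itemize}

\begin{lemma}\label{lem:exist}
A market equilibrium exists for all masses $\mu_j$.
\end{lemma}

\begin{theorem}\label{thm:large}
For infinitesimal agents on any network, a mechanism that selects a market equilibrium as a function of the reported masses is Pareto optimal and $4/(1-\delta)$-approximate. It is SP without reserve for every value of an agent's budget.
\end{theorem}
\begin{proof}
An agent's report does not change the prices. Her assigned route is within her budget, and by (ii) the other slots open to her have price $0$. Hence every reaction is within her budget, and by (i) none is better than her truthful route.

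By (i), any route that an agent weakly prefers to her own has at least the same price, and any route that she strictly prefers has a higher price. By (ii), the total price of the assigned routes is $\sum_{(e,t)}c(e)y_{(e,t)}$, which is finite. A Pareto improvement would have a larger total price, which no feasible assignment has.

The proofs of Lemma~\ref{lem:price} and Corollary~\ref{cor:price} hold with masses in place of cardinalities. Strictly preferred routes have price above $1$. Charging each agent the prices on her route covers $c(e)y_{(e,t)}$ with $\beta=1+\delta$. For $K=2$ we obtain $\SC\le2\,\OPT+\frac{1+\delta}{2}\SC$, which is the claimed ratio. \qed
\end{proof}

\section{Conclusions}

When waiting has a cost, moneyless route guidance admits a guarantee that is independent of the number of drivers and of the shape of the network. It suffices that capacities be at least polylogarithmic and that a fixed fraction of each road be restricted to assigned traffic. If Pareto optimality is required on all networks, the best universally strategyproof ratio is exactly $(n+1)/2$.

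Three questions remain. First, we do not know whether the reserve is necessary for finitely many drivers, since our lower bound uses Pareto optimality, unit capacities and zero transit times. Second, that bound does not cover mechanisms that are strategyproof only in expectation. Third, we count time from a common start. If drivers appear at different times and only the duration of each trip counts, the slowed-down optimum in Lemma~\ref{lem:price} is no longer cheap, and a different argument is needed.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the Gibbard--Satterthwaite theorem~\cite{Gibbard,Satt} in the following form. Suppose that a rule picks one of three alternatives from the strict rankings of finitely many voters, that each alternative is picked on some profile, and that no voter ever gains by misreporting. Then some fixed voter always receives her first choice.

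By scaling the weights, assume $\lambda=1$. Start from the ring of Example~\ref{ex:ring} with $g=n$ and $c=1$, with agent $i$ at $O_i$. The vector in the theorem is $\D=(Z_1,\ldots,Z_n)$. For each time $t\in\{1,\ldots,n\}$ we attach a gadget $\Gamma_t$ in which the agents vote. Its dictator will turn out to control the whole ring at time $t$.

Unless stated otherwise, new edges have weight $0$, transit time $0$ and capacity $2n$. Edges of capacity $2n$ are always open to reactions, and edges of capacity $1$ have no reserve seats. So the value of $\eps$ plays no role.

\paragraph{Lanes.}
The gadget $\Gamma_t$ has a \emph{lane} $(i,a)$ for each agent $i$ and each \emph{label} $a\in\{0,1,2,3\}$. Lanes $(i,a)$ and $(j,b)$ \emph{clash} if $i\ne j$ and
\[
\{a,b\}\in\bigl\{\{1,2\},\{1,3\},\{2,3\},\{0,1\}\bigr\}.
\]
Number the lanes $1,\ldots,4n$, starting with those of label $0$. For each clashing pair $p<q$, create an edge $x_{pq}$ of capacity $1$ with two new endpoints.

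Lane $q$ is a path from a new node $s_q$ to a new node $f_q$. It traverses first the edges $x_{pq}$ with $p<q$, and then the edges $x_{qp}$ with $p>q$, each group in increasing order of $p$. These edges are joined to one another, and to $s_q$ and $f_q$, by new edges called the \emph{connectors} of lane $q$. A connector of lane $q$ that leads into some $x_{qp}$ with $p>q$ has weight $M_q=(4n)^{4n-q}$. The other connectors have weight $0$. The total weight $L_q$ of lane $q$ is at most $(4n-1)M_q$, so
\[
M_p\ge L_q+1\qquad\text{whenever }p<q .
\]

\begin{lemma}\label{lem:lanes}
Suppose that $p\le q$, or that lanes $p$ and $q$ do not clash. Then every path from $s_p$ to $f_q$ either is lane $q$ or has weight at least $L_q+1$.
\end{lemma}
\begin{proof}
Suppose that the path is not lane $q$. Consider its last connector that does not belong to lane $q$, and let $h$ be the lane of this connector. It leads into the edge shared by lanes $h$ and $q$. If $h<q$, it has weight $M_h\ge L_q+1$.

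If $h>q$, then $p\ne h$ by hypothesis. So the path joined lane $h$ earlier, through a connector of another lane $h'$, and followed lane $h$ from there to $x_{qh}$. The order of the edges on lane $h$ forces $h'<q$. That connector leads into $x_{h'h}$ and has weight $M_{h'}\ge L_q+1$. \qed
\end{proof}

\paragraph{Entrances and destinations.}
For $a\in\{1,2,3\}$, add an edge of transit time $t-1$ from $O_i$ to the start of lane $(i,a)$ of $\Gamma_t$. Also add an edge from $v_{i-1}$ to the start of lane $(i,0)$. To reach this last edge, agent $i$ must cross all the bottlenecks.

Let $W=\max_qL_q$. A \emph{list} is either a permutation of $1,2,3$ or the pair $01$. For each agent $i$ and list $\omega$, add a node $D^t_{i,\omega}$. If label $a$ is in position $h\in\{0,1,2\}$ of $\omega$, add an edge of weight $W-L_{(i,a)}+h/4$ from the end of lane $(i,a)$ to $D^t_{i,\omega}$. We count these nodes as part of $\Gamma_t$. No edge leaves $\Gamma_t$, so only agents whose reported destination lies in $\Gamma_t$ are routed through it.

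Suppose that agent $i$ has destination $D^t_{i,\omega}$, and that other agents fill all bottlenecks at all times before $t$. Then she cannot reach $\Gamma_t$ before time $t$. We say that she \emph{takes label $a$} if she follows lane $(i,a)$ and arrives at time $t$. In that case she uses the whole lane at time $t$, and also every bottleneck at time $t$ if $a=0$. Her cost is
\begin{equation}\label{eq:labelcost}
\begin{cases}
W+t+h/4&\text{if she takes the label in position $h$ of $\omega$,}\\
\text{at least }W+t+1&\text{if she takes no label.}
\end{cases}
\end{equation}
For the second line, note that she can enter $\Gamma_t$ only at her own lanes and at lanes of label $0$, and that she must finish on one of her own lanes. Her own lanes do not clash with one another. Lanes of label $0$ do not clash with one another and precede all other lanes. So Lemma~\ref{lem:lanes} applies to all her routes: she either follows one of her lanes or incurs weight at least $W+1$.

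\paragraph{The induction.}
Fix a deterministic, SP and Pareto optimal mechanism. Let $\Theta_i^t$ consist of $Z_i$ and the nodes $D^{t'}_{i,\omega}$ with $t'\ge t$. We prove the following statement for $t=1,\ldots,n+1$.
\begin{quote}
$I(t)$: There are distinct agents $d_1,\ldots,d_{t-1}$ with this property. Whenever each $d_s$ reports $Z_{d_s}$ and every other agent $i$ reports a node of $\Theta^t_i$, each $d_s$ is assigned all the bottlenecks at time $s$.
\end{quote}
The statement $I(1)$ is vacuous. Assume $I(t)$ for some $t\le n$, and let $N$ be the set of agents other than $d_1,\ldots,d_{t-1}$. In all profiles below each $d_s$ reports $Z_{d_s}$, and $I(t)$ applies. In particular, so does \eqref{eq:labelcost}.

\smallskip\noindent\emph{Step 1: a dictator.} Let each $i\in N$ report $D^t_{i,\omega_i}$, where $\omega_i$ is a permutation of $1,2,3$. Two agents cannot take different labels, because their lanes clash. On the other hand, it is feasible for all of $N$ to take any one label. If some agent took no label, then giving all of $N$ the label in use, or any label if none is in use, would be a Pareto improvement. Hence all of $N$ take a common label.

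This defines a voting rule on $\{1,2,3\}$. By Pareto optimality it picks a label that everybody ranks first, if there is one, so each label is sometimes picked. An agent who reports a false permutation can react by changing only the last edge of her route, and thereby takes the chosen label at her true destination. By \eqref{eq:labelcost} and SP, the rule cannot be manipulated. Let $d\in N$ be its dictator.

\smallskip\noindent\emph{Step 2: the dictator obtains the ring.} Let $J\subseteq N\setminus\{d\}$. Suppose that $d$ reports $D^t_{d,01}$, that each $j\in J$ reports any node of $\Theta^{t+1}_j$, and that every other $j\in N$ reports $D^t_{j,123}$. We show by induction on $|J|$ that $d$ takes label $0$.

Let $J=\emptyset$. If $d$ reported $D^t_{d,213}$ instead, all of $N$ would take label $2$. The bottlenecks would be empty at time $t$, and so would lane $(d,0)$, which clashes with no lane of label $2$. Taking label $0$ would be a reaction of cost $W+t$. By SP and \eqref{eq:labelcost}, she takes label $0$ when she reports $D^t_{d,01}$.

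Now let $J\neq\emptyset$, and suppose that $d$ does not take label $0$. By \eqref{eq:labelcost}, no agent of $N\setminus J$ is then better off than she would be with label $1$. No other agent enters $\Gamma_t$, so giving label $1$ to all of $N\setminus J$ is feasible. By Pareto optimality, they all take label $1$ already. Pick $j\in J$, and note that lane $(j,1)$ is empty.

Suppose that the true destination of $j$ is $D^t_{j,123}$. With her present report, she can react by taking label $1$ at cost $W+t$. If she tells the truth, the inductive hypothesis for $J\setminus\{j\}$ says that $d$ takes label $0$. Lanes $(d,0)$ and $(j,1)$ clash, so $j$ cannot take label $1$, and her cost exceeds $W+t$. This contradicts SP.

\smallskip\noindent\emph{Step 3: she keeps it when she reports $Z_d$.} Let every $j\in N\setminus\{d\}$ report a node of $\Theta_j^{t+1}$, and let the true destination of $d$ be $Z_d$. By Step~2, reporting $D^t_{d,01}$ gives her all the bottlenecks at time $t$. She can then react by following the long path to $Z_d$, at cost $t$. By SP, her truthful cost is at most $t$. The bottlenecks are full before time $t$, and the short path has positive weight. So her truthful route is the long path, with every bottleneck crossed at time $t$. This proves $I(t+1)$ with $d_t=d$.

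\smallskip
By $I(n+1)$, the social cost on $\D=(Z_1,\ldots,Z_n)$ is at least $1+2+\cdots+n$. Every route costs at least $1$, and the short paths show that $n\le\OPT\le n(1+\delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:exist}}

Let $\mu=\sum_j\mu_j$, and let $\ell_j$ be the least cost of a route for pair $j$ in the empty network. Fix an integer $H\ge\max_j\ell_j/\lambda+\nu\mu$. We consider prices in $[0,2]$ on the slots up to time $H$, and price $0$ on later slots. Pair $j$ always has a route of price $0$ and cost at most $\ell_j+\lambda H$. We may therefore restrict it to the finitely many routes of at most this cost.

Let $C_1<C_2<\cdots$ be the costs of these routes. Let $p_h(y)$ be the least price of a route of cost at most $C_h$, and set $p_0(y)=\infty$. The best route within budget $b$ has cost $C_h$ exactly when $p_h(y)\le b<p_{h-1}(y)$. The mass of such agents is continuous in $y$, because the budget distribution has no atoms. Let $\Phi(y)$ be the set of route flows that distribute this mass, for each $j$ and $h$, over the routes of least price among those of cost $C_h$. These flows correspond to assignments satisfying (i). The correspondence $\Phi$ has non-empty convex values and a closed graph.

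For a route flow with loads $f_\sigma$, let $\Psi(f)$ be the set of admissible price vectors that maximize $\sum_{(e,t)}y_{(e,t)}\bigl(f_{(e,t)}-c(e)\bigr)$. This correspondence has the same properties, and both domains are compact and convex. Kakutani's fixed point theorem gives $f\in\Phi(y)$ with $y\in\Psi(f)$.

A slot with spare capacity has price $0$. An overloaded slot up to time $H$ would have price $2$, which exceeds every budget, so nobody would use it. Hence there is no such slot, and (ii) holds.

It remains to check the slots after time $H$. Every priced slot has load at least $1$, so there are at most $\nu\mu$ priced slots. The copies of a cheapest route delayed by $0,1,\ldots,\lfloor\nu\mu\rfloor$ steps have no slots in common, so one of them has price $0$. Each agent of pair $j$ therefore has cost at most $\ell_j+\lambda\nu\mu\le\lambda H$. No slot after time $H$ is used, and the assignment is feasible. \qed

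\end{document}
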